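# Triebel–Lizorkin Sequence Spaces of Non-expansive Matrices: a Spectral Invariant for N-term Approximation

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The sequence spaces $\mathfrak f^s_{p,r}(M)$ of Garrigós and Hernández are defined for every real matrix with $|\det M|>1$, expansive or not. We ask how much of $M$ can be recovered from the space when the labels of the coordinates are forgotten. For $p\ne r$, $p<\infty$, and matrices whose eigenvalues of modulus one are semisimple, the answer is exactly one number: $\sum_{|\lambda|<1}\log|\lambda|^{-1}/\log|\det M|$, the sum running over the eigenvalues. When these numbers differ, neither space is even a relabelled coordinate subspace of the other. For the same matrices and $r<\infty$, the number classifies the spaces up to linear isomorphism if $p<1$, while only two isomorphism classes occur if $p,r\ge1$.

## 1. Introduction

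Non-linear approximation with wavelet bases is usually studied in a space $\mathfrak f$ of coefficient sequences. The basic quantity is the error
$$\sigma_N(\mathbf a)=\inf_{\mathbf b\in\Sigma_N}\|\mathbf a-\mathbf b\|_{\mathfrak f},$$
where $\Sigma_N$ consists of the sequences with at most $N$ non-zero entries. This error makes no reference to the names of the coordinates. Two spaces that differ by a permutation and a rescaling of the coordinates therefore pose the same approximation problem.

Garrigós and Hernández [8] proved sharp Jackson and Bernstein inequalities in the spaces $\mathfrak f^s_{p,r}(M)$ built on the blocks $M^{-j}([0,1)^d+\mathbf k)$. They assume only that $|\det M|>1$, so $M$ may contract some directions. Their rates do not depend on $M$. This raises a question: do different matrices really give different approximation problems?

For $p=r$ they do not, since every space is a weighted $\ell_p$. In this paper we answer the question for $0<p<\infty$, $0<r\le\infty$, $p\neq r$, and *tame* matrices, meaning those whose eigenvalues of modulus one are semisimple. This class contains every matrix with $|\det M|>1$ that is diagonalizable, or has no eigenvalue of modulus one, or acts in dimension $d\le 2$. Counting eigenvalues with multiplicity, put
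$$\beta(M)=\frac{1}{\log|\det M|}\sum_{|\lambda|<1}\log\frac1{|\lambda|}\in[0,\infty).\tag{1.1}$$
We prove in Theorem 5.3 that *two tame matrices, of any dimensions, give the same space up to permutation and rescaling if and only if they have the same $\beta$*. Thus $\operatorname{diag}(4,\frac12)$ and $\operatorname{diag}(9,\frac13)$ give the same space, while $\operatorname{diag}(8,\frac14)$ gives another one. We do not classify the matrices that are not tame, but we show that they never give the classical dyadic space.

The earlier work known to us concerns expansive matrices, all of which have $\beta=0$. Equality of the spaces, with no relabelling, was characterized by Triebel [14, Proposition 5.26] for diagonal matrices and by van Velthoven and Voigtlaender [15] in general. The closest result is due to Bownik and van Velthoven [2, Theorems 5.7 and 5.9]. For two expansive matrices with equivalent homogeneous quasi-norms, they obtain an isomorphism by a permutation if the determinants have equal modulus, and a retraction otherwise. Section 3 borrows their use of Hall's theorem.

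The main difficulty is to show that $\beta$ is an invariant. For a positive integer $\beta$, the blocks of our model space form a Diestel–Leader graph, and the statement resembles the quasi-isometric rigidity theorems of Eskin, Fisher and Whyte [6]. Those theorems do not apply, because a relabelling may permute a whole level arbitrarily. We use instead a packing inequality, in the spirit of Müller's work on rearrangements of the Haar system [11]. It is followed by a choice of scale analogous to the coarse differentiation of [6].

## 2. Relabelling of Sequence Spaces

Throughout, $0<p<\infty$, $0<r\le\infty$ and $p\ne r$. For a countable family $\mathcal I$ of sets of finite positive measure, let $\mathfrak f(\mathcal I)$ be the space of sequences with
$$\|\mathbf a\|=\Big\|\Big[\sum_{I\in\mathcal I}\big(|a_I|\,|I|^{-1/p}\chi_I\big)^r\Big]^{1/r}\Big\|_{L^p}<\infty ,$$
with the usual change if $r=\infty$. The unit vectors $\mathbf e_I$ have norm one.

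Let $M$ be a real $d\times d$ matrix with $|\det M|>1$, and let
$$\mathcal I(M)=\{M^{-j}([0,1)^d+\mathbf k): j\in\mathbb Z,\ \mathbf k\in\mathbb Z^d\}.$$
The rescaling $a_I=|I|^{-s/d+1/p-1/2}s_I$ identifies the space $\mathfrak f^s_{p,r}(M)$ of [8, Definition 3.1] isometrically with $\mathfrak f(\mathcal I(M))$. So $s$ will play no role.

An injection $\psi:\mathcal I\to\mathcal J$ acts on sequences by $\psi\mathbf e_I=\mathbf e_{\psi I}$. We call it a *$K$-embedding* if
$$K^{-1}\|\mathbf a\|\le\|\psi\mathbf a\|\le K\|\mathbf a\|$$
for finitely supported $\mathbf a$, and hence for all $\mathbf a$ by monotone convergence. We write $\mathcal I\prec\mathcal J$ if an embedding exists, and $\mathcal I\sim\mathcal J$ if a bijective one exists. For any partition $\mathcal I=\mathcal I_1\cup\mathcal I_2$ we have
$$\|\mathbf a\|\approx\|\mathbf a\chi_{\mathcal I_1}\|+\|\mathbf a\chi_{\mathcal I_2}\|.\tag{2.1}$$

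**Lemma 2.1.**

(a) *If $\mathcal I\prec\mathcal J$ and $\mathcal J\prec\mathcal I$, then $\mathcal I\sim\mathcal J$.*

(b) *$\mathcal I\sim\mathcal J$ if and only if some linear isomorphism $T:\mathfrak f(\mathcal I)\to\mathfrak f(\mathcal J)$ satisfies $T\Sigma_N=\Sigma_N$ for all $N$.*

*Proof.* Part (a) is the known Schröder–Bernstein principle for unconditional bases; see [1, Theorem 1.1]. The Cantor–Bernstein bijection agrees with one embedding on a part of $\mathcal I$ and with the inverse of the other on the rest, so (2.1) applies.

In (b), the condition $T\Sigma_1=\Sigma_1$ gives $T\mathbf e_I=w_I\mathbf e_{\psi I}$ with $\psi$ bijective and $|w_I|\approx1$. The weights can be removed because the norm is monotone. The other implication is clear. □

If $M$ is tame, we can choose linear coordinates, preserving Lebesgue measure, in which
$$M=A\oplus B^{-1}\oplus O,\qquad A,\ B\text{ expansive},\quad O\text{ orthogonal}.\tag{2.2}$$
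The last two summands may be absent. The next lemma extends a standard device of Frazier and Jawerth [7].

**Lemma 2.2.** *Let $M$ be tame, $D$ a ball centred at $0$, and $c>0$. Let $\{E_\iota\}$ and $\{F_\iota\}$ be countable families of measurable sets. Suppose that for each $\iota$ there are $x\in\mathbb R^d$ and $j\in\mathbb Z$ with*
$$E_\iota\cup F_\iota\subset x+M^{-j}D,\qquad |E_\iota|,\ |F_\iota|\ge c\,|\det M|^{-j}.$$
*Then $\|\{c_\iota\chi_{E_\iota}\}\|_{L^p(\ell_r)}\approx\|\{c_\iota\chi_{F_\iota}\}\|_{L^p(\ell_r)}$ for all scalars $c_\iota$, and $|\bigcup E_\iota|\approx|\bigcup F_\iota|$. The constants depend only on $M,D,c,p,r$.*

*Proof.* Let $\mathcal Mf(z)$ be the supremum over $j$ of the averages of $|f|$ on $z+2M^{-j}D$. By (2.2), $\mathcal M$ is dominated by a composition of three maximal operators acting in separate variables. These are the anisotropic Hardy–Littlewood operators of $A$ and $B$, and the ordinary one. Each is bounded on $L^u(\ell_v)$ for $1<u<\infty$, $1<v\le\infty$, by the Fefferman–Stein inequality [9, Theorem 1.2] and Fubini's theorem. Hence so is $\mathcal M$.

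We have $\chi_{F_\iota}\lesssim\mathcal M\chi_{E_\iota}$. Apply the bound to $|c_\iota|^t\chi_{E_\iota}$ in $L^{p/t}(\ell_{r/t})$, with $0<t<\min(p,r)$, and then exchange the two families. The assertion about unions is the case $r=\infty$, $c_\iota=1$. □

## 3. Reduction to Dyadic Rectangles

Let $\mathcal D$ be the family of dyadic intervals of $[0,\infty)$. For $\beta\ge0$, let $\mathcal R_\beta$ be the family of dyadic rectangles in $[0,\infty)^2$ having, for some $j\in\mathbb Z$,
$$\text{width }2^{-j-\lfloor\beta j\rfloor}\qquad\text{and}\qquad\text{height }2^{\lfloor\beta j\rfloor}.$$
We call $j$ the *level* of the rectangle, whose area is then $2^{-j}$. Lemma 2.2 applies to these rectangles with $M=\operatorname{diag}(2^{1+\beta},2^{-\beta})$.

For $i\le l$, let $\Omega(i,l)$ be the rectangle with a corner at the origin, the width of level $i$ and the height of level $l$. The *box* $\mathcal B(i,l)$ consists of the members of $\mathcal R_\beta$ of levels $i,\dots,l$ contained in $\Omega(i,l)$. Each of its levels tiles $\Omega(i,l)$.

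For $1\le m\le\infty$, we denote by $m\mathcal I$ the union of $m$ copies of $\mathcal I$ placed in disjoint measure spaces. Its sequence space is the $\ell_p$-sum of $m$ copies of $\mathfrak f(\mathcal I)$.

**Lemma 3.1.** *For $1\le m\le\infty$ we have $m\mathcal R_\beta\sim\mathcal R_\beta$ and $m\mathcal D\sim\mathcal R_0$.*

*Proof.* By (2.1), $m\mathcal I\sim\mathcal I$ whenever $\mathcal I$ splits into two parts, each equivalent to a family of the form $\infty\mathcal J$.

In $\mathcal R_\beta$, the levels $j\ge0$ split into identical families lying in vertical unit strips. The levels $j<0$ split in the same way along horizontal unit strips.

In $\mathcal D$, the intervals $[0,2^k)$ are equivalent to their disjoint right halves, by Lemma 2.2. The remaining intervals form isometric families lying in the disjoint sets $[2^k,2^{k+1})$. Finally, $\mathcal R_0\sim\infty\mathcal D$. □

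Let $A$ be expansive on $\mathbb R^e$. For $n\in\mathbb Z$ put
$$U^A_n=t_nA^{-\lfloor n/\log_2|\det A|\rfloor},$$
where the scalar $t_n\approx1$ is chosen so that $|\det U^A_n|=2^{-n}$. Let $\mathcal Q^A_n$ be the tiling by the sets $U^A_n([0,1)^e+\mathbf k)$. These tilings need not be nested, but they carry a binary tree structure.

**Lemma 3.2.** *One can assign to each tile of $\mathcal Q^A_{n+1}$ a parent in $\mathcal Q^A_n$, for all $n$, so that every tile $Q$ has exactly two children and all its descendants lie in the concentric dilate $CQ$, where $C=C(A)$.*

*Proof.* Join $(Q,\varepsilon)\in\mathcal Q^A_n\times\{0,1\}$ to $Q'\in\mathcal Q^A_{n+1}$ when $Q$ meets $Q'$. This bipartite graph is locally finite. Comparing volumes, any $N$ tiles of $\mathcal Q_n^A$ meet at least $2N$ tiles of $\mathcal Q_{n+1}^A$, and any $N$ tiles of $\mathcal Q_{n+1}^A$ meet at least $N/2$ tiles of $\mathcal Q_n^A$. Hall's theorem for families of finite sets [10] gives a matching that saturates either prescribed side. The Cantor–Bernstein construction combines the two into a perfect matching, which defines the parents.

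Since $A$ is expansive, $\|(U^A_n)^{-1}U^A_{n+i}\|\lesssim\theta^i$ for $i\ge0$, with some $\theta<1$. Consecutive tiles in a line of descent meet. Applying $(U^A_n)^{-1}$ and summing their diameters gives the last assertion. □

**Theorem 3.3.** *If $M$ is tame, then $\mathcal I(M)\sim\mathcal R_{\beta(M)}$.*

*Proof.* Write $\beta=\beta(M)$ and $\Delta=\log_2|\det M|$. In (2.2) we have $\log_2|\det A|=(1+\beta)\Delta$ and $\log_2|\det B|=\beta\Delta$. Define
$$W_j=U^A_{j+\lfloor\beta j\rfloor}\oplus U^B_{-\lfloor\beta j\rfloor}\oplus\mathrm{Id},$$
and let $\mathcal T$ consist of all the tiles $W_j([0,1)^d+\mathbf k)$. These have volume $2^{-j}$.

*Step 1: $\mathcal I(M)\sim\mathcal T$.* The matrices $M^\ell W_j$ and their inverses stay bounded when $j-\Delta\ell$ stays bounded. By Lemma 2.2, an injection between $\mathcal I(M)$ and $\mathcal T$ is therefore an embedding if every set meets its image and has comparable volume. By Lemma 2.1 it suffices to find such an injection in each direction.

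Let the two sequences of tilings, in either order, have tile volumes $\lambda^{-j}$ and $\kappa^{-\ell}$. Put $m=\lceil\log\kappa/\log\lambda\rceil$, and let $\ell(j)$ be the least integer with $\kappa^{-\ell(j)}\le\lambda^{-j}/m$. At most $m$ values of $j$ share a value of $\ell(j)$.

Among $N$ tiles of the first family with $\ell(j)=\ell$, at least $N/m$ thus have the same $j$. They cover a volume of at least $N\kappa^{-\ell}$, so they meet at least $N$ tiles of level $\ell$ in the second family. Hall's theorem gives the injection.

*Step 2: $\mathcal T\sim\mathcal R_\beta$.* Every component of the forest in Lemma 3.2 is isomorphic to $\mathcal D$, with $\mathcal Q_n^A$ corresponding to length $2^{-n}$. To see this, send a tile of $\mathcal Q^A_0$ and its ancestors to $[0,1),[0,2),\dots$, and extend to descendants. Doing so for $A$ and $B$ gives a bijection $\psi:\mathcal T\to m\mathcal R_\beta$ for some $1\le m\le\infty$. The copies are indexed by a component of each forest and a unit cube in the third factor. If $B$ is absent, then $\beta=0$ and the target is $m\mathcal D$.

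Let $\mathbf a$ be finitely supported on $\mathcal T$, and take $n_1$ larger than all the generations involved. For a tile $Q$ of either forest, of generation at most $n_1$, let $Q^\sharp$ be the union of its descendants of generation $n_1$. Then $|Q^\sharp|=|Q|$ and $Q^\sharp\subset CQ$. By Lemma 2.2, replacing each tile $Q_1\times Q_2\times Q_3$ by $Q_1^\sharp\times Q_2^\sharp\times Q_3$ changes $\|\mathbf a\|$ by a factor bounded independently of $n_1$.

The sets $Q^\sharp$ have the same measures, inclusions and disjointness relations as the corresponding dyadic intervals. The modified norm is therefore exactly $\|\psi\mathbf a\|$. Lemma 3.1 completes the proof. □

## 4. A Packing Inequality for Embeddings

In this section constants may depend on $p,r,\beta,\beta'$ and $K$. For a finite family $\Gamma\subset\mathcal R_\beta$ put
$$\operatorname{sh}\Gamma=\bigcup_{I\in\Gamma}I,\qquad \mu(\Gamma)=\sum_{I\in\Gamma}|I|,\qquad F_\Gamma=\sum_{I\in\Gamma}\chi_I,\qquad \mathbf u_\Gamma=\sum_{I\in\Gamma}|I|^{1/p}\mathbf e_I .$$
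Let $q=p/r$, so that $0\le q<\infty$ and $q\ne1$. Then
$$\mu(\Gamma)=\int_{\operatorname{sh}\Gamma}F_\Gamma,\qquad\|\mathbf u_\Gamma\|^p=\int_{\operatorname{sh}\Gamma}F_\Gamma^{\,q}.\tag{4.1}$$

We call $\Gamma$ *sparse* if there are pairwise disjoint sets $E_I\subset I$, $I\in\Gamma$, with $|E_I|\ge|I|/2$. By Lemma 2.2,
$$\|\mathbf a\|\approx\|\mathbf a\|_{\ell_p}\quad\text{whenever $\mathbf a$ has sparse support.}\tag{4.2}$$

**Lemma 4.1.** *Let $\Gamma\subset\mathcal R_\beta$ be finite.*

(a) *There is a sparse $\Gamma^\circ\subset\Gamma$ with $|\operatorname{sh}\Gamma|\lesssim\mu(\Gamma^\circ)$.*

(b) *If $C^{-1}\mu(\Gamma)\le\|\mathbf u_\Gamma\|^p\le C\mu(\Gamma)$, then $\mu(\Gamma)\le C^{1/|1-q|}|\operatorname{sh}\Gamma|$.*

*Proof.* For (a) we use the selection of Córdoba and Fefferman [3]. Run through $\Gamma$, and keep a rectangle if at least half of it lies outside those already kept. The resulting family $\Gamma^\circ$ is sparse, and $|I\cap\operatorname{sh}\Gamma^\circ|\ge|I|/2$ for all $I\in\Gamma$. Lemma 2.2 gives $|\operatorname{sh}\Gamma|\lesssim|\operatorname{sh}\Gamma^\circ|\le\mu(\Gamma^\circ)$.

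For (b), let $t$ be the mean of $F_\Gamma$ on $\operatorname{sh}\Gamma$. By (4.1) and Jensen's inequality, $t^q\le Ct$ if $q>1$, and $t\le Ct^q$ if $q<1$. □

The next result says that certain partitions of the target, pulled back by an embedding, have bounded overlap on average.

**Proposition 4.2.** *Let $\Gamma\subset\mathcal R_\beta$ be finite, let $\psi:\Gamma\to\mathcal R_{\beta'}$ be a $K$-embedding, and let $\{\Gamma_\nu\}$ be disjoint subfamilies of $\Gamma$. Assume one of the following:*

(i) *the sets $\operatorname{sh}\psi\Gamma_\nu$ are pairwise disjoint;*

(ii) *the indices $\nu$ are integers, and $|\psi I|=2^\nu|I|$ for $I\in\Gamma_\nu$.*

*Then, with $C_0=C_0(p,r,\beta,\beta',K)$,*
$$\sum_\nu|\operatorname{sh}\Gamma_\nu|\le C_0|\operatorname{sh}\Gamma|.$$

*Proof.* Choose sparse $\Lambda_\nu\subset\Gamma_\nu$ with $|\operatorname{sh}\Gamma_\nu|\lesssim\mu(\Lambda_\nu)$, and let $\Lambda=\bigcup\Lambda_\nu$. It suffices to arrange that
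$$\|\psi\mathbf u_\Lambda\|^p\approx\mu(\Lambda).\tag{4.3}$$
Indeed, then $\|\mathbf u_\Lambda\|^p\approx\mu(\Lambda)$, and Lemma 4.1(b) gives $\sum_\nu\mu(\Lambda_\nu)\lesssim|\operatorname{sh}\Gamma|$.

In case (i), disjointness and (4.2) give
$$\|\psi\mathbf u_\Lambda\|^p=\sum_\nu\|\psi\mathbf u_{\Lambda_\nu}\|^p\approx\sum_\nu\|\mathbf u_{\Lambda_\nu}\|^p\approx\mu(\Lambda).$$

In case (ii), we first make the images sparse too. By (4.2) and the embedding property, the norm is equivalent to that of $\ell_p$ on sequences supported in $\psi\Lambda_\nu$. By both parts of Lemma 4.1, $\psi\Lambda_\nu$ has a sparse subfamily carrying a fixed proportion of $\mu(\psi\Lambda_\nu)$. Its preimage carries the same proportion of $\mu(\Lambda_\nu)$, and we replace $\Lambda_\nu$ by this preimage.

Let $G_\nu$ be the union of the disjoint sets $E_J$, $J\in\psi\Lambda_\nu$. Then $|G_\nu|\approx2^\nu\mu(\Lambda_\nu)$. Using Lemma 2.2, and then summing geometric series pointwise, we obtain
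$$\|\psi\mathbf u_\Lambda\|^p\approx\big\|\{2^{-\nu/p}\chi_{G_\nu}\}_\nu\big\|^p_{L^p(\ell_r)}\approx\int\sum_\nu2^{-\nu}\chi_{G_\nu}\approx\mu(\Lambda).\qquad\square$$

## 5. Invariance of the Exponent β

We call a non-empty finite family $\Gamma\subset\mathcal R_\beta$ *$(\delta,n)$-dense* if its levels lie in an interval of $n$ integers and $\mu(\Gamma)\ge\delta n|\operatorname{sh}\Gamma|$.

A rectangle of level $k$ meets about $2^{\beta(k-j)}$ rectangles of level $j<k$. We shall show that, on a dense family, an embedding that shifts levels must nearly preserve many of these incidences. If $\beta'<\beta$, the target has too few of them.

**Proposition 5.1.** *Let $\beta>\beta'\ge0$, $K\ge1$ and $\delta>0$. For all sufficiently large $n$, no $(\delta,n)$-dense family $\Gamma\subset\mathcal R_\beta$ has a $K$-embedding $\psi$ into $\mathcal R_{\beta'}$ with $|\psi I|/|I|$ constant.*

*Proof.* Let $\gamma=\beta-\beta'$, and let $C_0$ be as in Proposition 4.2. Fix positive integers $H$, $R\geq2$, $m_0$ and $g_0$ with
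$$\gamma H\ge2+2\beta',\qquad R\ge\frac{8C_0H}\delta,\qquad m_0\ge\frac{8C_0}\delta,\qquad\frac{8\cdot2^{-g_0}}{1-2^{-\gamma}}<\frac\delta2 .\tag{5.1}$$
Suppose that $\Gamma$ and $\psi$ exist for some $n\ge g_0R^{m_0}$, with $|\psi I|=2^\nu|I|$. Then $\psi$ sends level $j$ into level $j-\nu$. Let $\mathcal L$ be an interval of $n$ integers containing the levels of $\Gamma$.

Choose $\omega$ uniformly at random in $\operatorname{sh}\Gamma$. Let $I_j$ be the rectangle of level $j$ containing $\omega$, and put $S=\{j:I_j\in\Gamma\}$. By density,
$$\mathbb E\,\#S\ge\delta n .$$
For $j\in S$ write $\psi I_j=X_j\times Y_j$. For $i\le j$, let $X_j^i\supset X_j$ be the dyadic interval whose length is the width of level $i-\nu$ in $\mathcal R_{\beta'}$. For $l\ge j$, let $Y^l_j\supset Y_j$ be the dyadic interval whose length is the height of level $l-\nu$ in $\mathcal R_{\beta'}$.

*Step 1: three packing estimates.* For $j\in\mathcal L$ and integers $g\ge0$ define
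$$u_j(g)=\#\{X_k^{j-g}:k\in S,\ k\ge j\},\qquad v_j(g)=\#\{Y_k^{j+g}:k\in S,\ k\le j\}.$$
Partition the members of $\Gamma$ of level at least $j$ according to the interval $X^{j-g}$ attached to their image. The images of different classes lie in disjoint vertical strips, and $u_j(g)$ counts the classes whose union contains $\omega$. So Proposition 4.2(i) applies. The same argument works with horizontal strips, and with products of two intervals. We obtain
$$\mathbb E\,u_j(g)\le C_0,\qquad\mathbb E\,v_j(g)\le C_0,\tag{5.2}$$
$$\mathbb E\,\#\{(X^i_k,Y^l_k):k\in S,\ i\le k\le l\}\le C_0\qquad(i\le l).\tag{5.3}$$

*Step 2: choice of a scale.* The integers $u_j(g)$ and $v_j(g)$ are non-increasing in $g$. By (5.2), the function
$$\Phi(g)=\sum_{j\in\mathcal L}\mathbb E\,[u_j(g)+v_j(g)]$$
takes values in $[0,2C_0n]$. Telescoping, we find $g=g_0R^m$, with $0\le m<m_0$, such that
$$\Phi(g)-\Phi(Rg)\le 2C_0n/m_0\le\delta n/4 .$$
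Fix this $g$, and note that $Rg\le n$. Call $j\in S$ *good* if $u_j(g)=u_j(Rg)$ and $v_j(g)=v_j(Rg)$. The expected number of good levels is at least $3\delta n/4$.

If $j$ is good, the surjection $X_k^{j-g}\mapsto X_k^{j-Rg}$ between the sets counted by $u_j(g)$ and $u_j(Rg)$ is a bijection. The same holds for the sets counted by $v_j$. Consequently, for good levels $j<k$,
$$\begin{aligned}X_j^{j-Rg}=X_k^{j-Rg}&\ \Longrightarrow\ X_j^{j-g}=X_k^{j-g},\\ Y_j^{k+Rg}=Y_k^{k+Rg}&\ \Longrightarrow\ Y_j^{k+g}=Y_k^{k+g}.\end{aligned}\tag{5.4}$$

Say that $j<k$ are *linked* if both belong to $S$ and
$$X_j^{j-g}=X_k^{j-g},\qquad Y_j^{k+g}=Y_k^{k+g}.$$
Let $Z$ be the number of linked pairs with $k-j\ge Hg$. We estimate $\mathbb EZ$ in two ways.

*Step 3: lower bound.* Split $\mathcal L$ into at most $2n/(Rg)$ intervals, each with at most $Rg$ elements. In each such interval $[i,l]$, group the good levels $k$ by the value of $(X^i_k,Y^l_k)$. By (5.3), the expected total number of groups is at most $2C_0n/(Rg)$.

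If $j<k$ lie in the same group, then $j-Rg\le i$ and $k+Rg\ge l$. Both hypotheses in (5.4) hold, so $j$ and $k$ are linked. In each group, all but at most $Hg$ elements exceed the least one by $Hg$ or more, and each of these contributes a pair to $Z$. Hence
$$\mathbb EZ\ge\frac{3\delta n}4-Hg\cdot\frac{2C_0n}{Rg}\ge\frac{\delta n}2.\tag{5.5}$$

*Step 4: upper bound.* Fix $j<k$ and a rectangle $J\in\Gamma$ of level $k$. If $\omega\in J$ and $j,k$ are linked, then $\psi I_j$ lies in $X_k^{j-g}\times Y_k^{k+g}$. This rectangle is determined by $J$. It contains at most
$$2^{(1+\beta')g+1}\cdot2^{\beta'(k+g-j)+1}$$
members of $\mathcal R_{\beta'}$ of level $j-\nu$. Since $\psi$ is injective, this also bounds the number of possible values of $I_j$.

On the other hand, every $I\in\mathcal R_\beta$ of level $j$ satisfies
$$|I\cap J|\le2^{\lfloor\beta j\rfloor-\lfloor\beta k\rfloor}|J|\le2^{1-\beta(k-j)}|J|.$$
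Summing over the disjoint rectangles $J$ gives
$$\mathbb P(j,k\text{ are linked})\le8\cdot2^{(1+2\beta')g-\gamma(k-j)}.$$
Now sum over $k\in\mathcal L$ and $j\le k-Hg$. By (5.1),
$$\mathbb EZ\le\frac{8n\,2^{(1+2\beta'-\gamma H)g}}{1-2^{-\gamma}}\le\frac{8n\,2^{-g}}{1-2^{-\gamma}}<\frac{\delta n}2,$$
which contradicts (5.5). □

**Proposition 5.2.** *If $\mathcal R_\beta\prec\mathcal R_{\beta'}$, then $\beta=\beta'$.*

*Proof.* Let $\psi$ be a $K$-embedding. Partition the box $\mathcal B(1,n)$ into the families $\Gamma_\nu$ on which $|\psi I|=2^\nu|I|$. By Proposition 4.2(ii),
$$\sum_\nu\mu(\Gamma_\nu)=n|\Omega(1,n)|\ge\frac n{C_0}\sum_\nu|\operatorname{sh}\Gamma_\nu|.$$
So some $\Gamma=\Gamma_\nu$ is $(1/C_0,n)$-dense. Since $n$ is arbitrary, Proposition 5.1 gives $\beta\le\beta'$.

For the opposite inequality we find a dense subfamily of $\psi\Gamma$. All constants below are independent of $n$. Put $F=F_\Gamma$ and $G=F_{\psi\Gamma}$, and integrate each function only where it is positive. Both are at most $n$. The mean of $F$ on $\operatorname{sh}\Gamma$ is at least $n/C_0$, so $F\approx n$ on a fixed proportion of that set. Also $\psi\mathbf u_\Gamma=2^{-\nu/p}\mathbf u_{\psi\Gamma}$ and $\mu(\psi\Gamma)=2^\nu\mu(\Gamma)$. Thus (4.1) gives
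$$\frac{\int G^q}{\int G}\approx\frac{\int F^q}{\int F}\approx n^{q-1}.$$

Let $E=\{G\ge\varepsilon n\}$. If $q<1$, then
$$\int_{E^c}G\le(\varepsilon n)^{1-q}\int G^q\lesssim\varepsilon^{1-q}\int G.$$
If $q>1$, then
$$\int G\lesssim n^{1-q}\int G^q\le\varepsilon^{q-1}\int G+\int_EG.$$
In either case we can fix $\varepsilon>0$, independent of $n$, with $\int_EG\ge2\varepsilon\int G$.

Let $\Lambda=\{J\in\psi\Gamma:|J\cap E|\ge\varepsilon|J|\}$. Then
$$\mu(\Lambda)\ge\int_EG-\varepsilon\int G\ge\varepsilon\int G\ge\varepsilon^2n|E|,$$
while $|\operatorname{sh}\Lambda|\lesssim|E|$ by Lemma 2.2. Hence $\Lambda$ is $(\delta,n)$-dense for a fixed $\delta>0$. Proposition 5.1, applied to $\psi^{-1}$ on $\Lambda$, gives $\beta'\le\beta$. □

Combining Lemma 2.1, Theorem 3.3 and Proposition 5.2, we obtain our main result.

**Theorem 5.3.** *Let $0<p<\infty$, $0<r\le\infty$, $p\ne r$, and $s,s'\in\mathbb R$. Let $M,M'$ be tame real matrices, of any dimensions, with determinants of modulus greater than one. The following are equivalent:*

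(i) *$\beta(M)=\beta(M')$;*

(ii) *$\mathfrak f^s_{p,r}(M)$ and $\mathfrak f^{s'}_{p,r}(M')$ coincide, with equivalent norms, after a permutation and a rescaling of the coordinates;*

(iii) *some linear isomorphism between these spaces maps $\Sigma_N$ onto $\Sigma_N$ for every $N$;*

(iv) *$\mathcal I(M)\prec\mathcal I(M')$, that is, the first space is a relabelled and rescaled coordinate subspace of the second.*

**Remark 5.4.** Every class occurs in the plane, represented by $\operatorname{diag}(2^{1+\beta},2^{-\beta})$. The proof of Proposition 5.2 uses only the boxes $\mathcal B(1,n)$. So for $\beta\neq\beta'$ even these finite families do not embed into $\mathcal R_{\beta'}$ with uniform constants.

## 6. Applications

**6.1. Matrices that give the classical space.** Here no tameness is assumed. We need a geometric observation.

**Lemma 6.1.** *Suppose that $|\det M|>1$ and $\sup_{j\ge0}\|M^{-j}\|=\infty$. For every bounded measurable $G$ and $\varepsilon>0$, only finitely many $I\in\mathcal I(M)$ satisfy $|I\cap G|>\varepsilon|I|$. The same holds in $\mathcal R_\beta$ for $\beta>0$.*

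*Proof.* The Jordan form shows that $\|M^{-j}\|\to\infty$ as $|j|\to\infty$. Hence the longest edge of a block of level $j$ has length $L_j\to\infty$. Slicing parallel to that edge gives $|I\cap G|\le|I|\operatorname{diam}G/L_j$. Moreover, only finitely many blocks of each level meet $G$. The argument for $\mathcal R_\beta$ is identical. □

Write $\mathcal I(2)$ for the family of dyadic intervals of $\mathbb R$.

**Theorem 6.2.** *Let $p\ne r$, and let $M$ be any real matrix with $|\det M|>1$. Then*
$$\mathcal I(2)\sim\mathcal I(M)\iff\mathcal I(2)\prec\mathcal I(M)\iff\sup_{j\ge0}\|M^{-j}\|<\infty.$$

*Proof.* The last condition says that $M$ is tame with $\beta(M)=0$, so it implies the first by Theorem 3.3. Suppose that it fails and that $\psi:\mathcal I(2)\to\mathcal I(M)$ is an embedding.

Let $\Gamma_m$ consist of the dyadic subintervals of $[0,1)$ of length $2^{-m}$, and put $\mathbf v_m=2^{-m/p}\sum_{I\in\Gamma_m}\mathbf e_I$. The sum of any $N$ distinct $\mathbf v_m$ has norm $N^{1/r}$.

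The sequence $\psi\mathbf v_m$ is represented in $L^p(\ell_r)$ by $V_m=\{2^{-m/p}|J|^{-1/p}\chi_J\}_{J\in\psi\Gamma_m}$, and $\|V_m\|\approx1$. Each point lies in one block of each level. As in [8, Proposition 3.2], summing a geometric series gives
$$\|V_m(x)\|_{\ell_r}^p\lesssim2^{-m}\sum_{J\in\psi\Gamma_m}\frac{\chi_J(x)}{|J|}.$$
By Lemma 6.1, $\|V_m\chi_G\|\to0$ for every bounded $G$. Each $V_m$ has bounded support. We can therefore choose a subsequence whose $k$-th term has norm at most $2^{-k}$ on the supports of the earlier terms. Removing those parts leaves disjointly supported functions. So the first $N$ terms of the subsequence have a sum of norm comparable to $N^{1/p}$ for large $N$. This contradicts $p\ne r$. □

**6.2. Linear isomorphisms.** We now allow isomorphisms that do not respect the coordinates.

**Theorem 6.3.** *Let $M,M'$ be tame, $p\ne r$ and $r<\infty$.*

(a) *If $0<p<1$, then $\mathfrak f^s_{p,r}(M)$ and $\mathfrak f^{s'}_{p,r}(M')$ are isomorphic if and only if $\beta(M)=\beta(M')$.*

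(b) *If $p,r\ge1$, they are isomorphic if and only if $\beta(M)$ and $\beta(M')$ are both zero or both positive. If $p,r>1$ and $\beta(M)>0$, then $\mathfrak f^s_{p,r}(M)$ is isomorphic to $(\bigoplus_n\ell_r^n)_{\ell_p}$.*

*Proof.* (a) We use a theorem of Albiac and Ansorena [1, Theorem 3.9, with Proposition 3.3 and Lemma 3.5]. It implies that a normalized unconditional basis $\{\mathbf e_I\}$ of a quasi-Banach space is its only one, up to permutation and equivalence, under these conditions:

1. the induced lattice is $t$-convex for some $t>0$;
2. the basis is permutatively equivalent to its square;
3. the basis dominates that of $\ell_1$;
4. whenever $\{\mathbf a^m\}$ and $\{\varphi_m\}$ are bounded sequences of finitely supported vectors and of functionals with $\varphi_m(\mathbf a^m)=1$, one has $\inf_m\sup_I|a_I^m\varphi_m(\mathbf e_I)|>0$.

The space $\mathfrak f(\mathcal I(M))$ is $\min(p,r)$-convex. Condition 2 follows from Lemma 3.1 and Theorem 3.3. By [8, Theorem 2.4 and Proposition 3.2], the space embeds in $\ell_{p,\infty}$, hence in $\ell_\tau$ for $p<\tau<1$. This gives condition 3. It also gives condition 4, since the numbers $c_I=|a_I^m\varphi_m(\mathbf e_I)|$ satisfy
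$$1\le\sum_I c_I\le(\sup_I c_I)^{1-\tau}\sum_I c_I^\tau\lesssim(\sup_I c_I)^{1-\tau}.$$
An isomorphism therefore forces $\mathcal I(M)\sim\mathcal I(M')$, and Theorem 5.3 applies.

(b) Put $\mathfrak f_\beta=\mathfrak f(\mathcal R_\beta)$. By Lemma 3.1, $\mathfrak f_\beta\cong\ell_p(\mathfrak f_\beta)$. Let $\beta>0$. By Lemma 6.1 we can exhaust $\mathcal R_\beta$ by finite families $\emptyset=\Gamma_{-1}=\Gamma_0\subset\Gamma_1\subset\cdots$ such that $|I\cap\operatorname{sh}\Gamma_m|\le|I|/2$ for $I\notin\Gamma_{m+1}$.

By Lemma 2.2, each $I\in\Gamma_m\setminus\Gamma_{m-1}$ may be replaced by $I\setminus\operatorname{sh}\Gamma_{m-2}$. No point lies in more than two of the sets $\operatorname{sh}\Gamma_m\setminus\operatorname{sh}\Gamma_{m-2}$. Hence
$$\mathfrak f_\beta\cong\Big(\bigoplus_m\mathfrak f(\Gamma_m\setminus\Gamma_{m-1})\Big)_{\ell_p}.\tag{6.1}$$
An $\ell_p$-sum of finite-dimensional spaces contains no copy of $\ell_r$, whereas the vectors $\mathbf v_m$ above span $\ell_r$. So $\mathfrak f_\beta\not\cong\mathfrak f_0$.

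Each finite family in (6.1) lies in a box $\mathcal B(i,l)$. For $(x,y)$ uniform in $\Omega(i,l)$ and $i<j\le l$, let $\xi_j$ be the string of binary digits of $x$ determined at level $j$ but not at level $j-1$. Let $\eta_j$ be the string of digits of $y$ determined at level $j-1$ but not at level $j$. All these digits are independent. The space $\mathfrak f(\mathcal B(i,l))$ is isometric to
$$\big\{(f_i,\dots,f_l)\in L^p(\ell_r):\ f_j\text{ depends only on }\xi_{i+1},\dots,\xi_j,\eta_{j+1},\dots,\eta_l\big\}.\tag{6.2}$$

Given $\beta'>0$, take the box $\mathcal B(ki,kl)$ of $\mathcal R_{\beta'}$ and keep only the levels divisible by $k$. This coordinate subspace has the same description, with longer strings if $k$ is large. Averaging over the surplus digits is a projection of norm one, because $p,r\ge1$. Its range is isometric to (6.2). By (6.1), $\mathfrak f_\beta$ is isomorphic to a complemented subspace of $\ell_p(\mathfrak f_{\beta'})\cong\mathfrak f_{\beta'}$. By symmetry and Pełczyński's decomposition method [12], $\mathfrak f_\beta\cong\mathfrak f_{\beta'}$.

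Finally, let $p,r>1$ and $Y=(\bigoplus_n\ell_r^n)_{\ell_p}$, so that $Y\cong\ell_p(Y)$. Averaging over all digits in (6.2) shows that $Y$ is isomorphic to a complemented subspace of $\mathfrak f_\beta$. Conversely, averaging $f_j$ over the rectangles of level $j$ projects a space $\ell_p^N(\ell_r^{l-i+1})$ onto (6.2). These projections are uniformly bounded by the maximal inequality in the proof of Lemma 2.2. So $\mathfrak f_\beta$ is isomorphic to a complemented subspace of $Y$, and the decomposition method applies again. □

**6.3. The tensor Haar system.** For a dyadic rectangle $I$, let $h_I$ be the tensor product Haar function normalized in $L^p(\mathbb R^2)$, and put $\mathcal H_\beta=\{h_I:I\in\mathcal R_\beta\}$. For $1<p<\infty$, the two-parameter Littlewood–Paley inequality makes $\mathcal H_\beta$ equivalent to the unit vector basis of $\mathfrak f(\mathcal R_\beta)$ with $r=2$. This basis is greedy by Theorem 3.3 and [8, Theorem 2.1 and Proposition 3.2]. Proposition 5.2 and Theorem 6.3 now give the following.

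**Corollary 6.4.** *Let $1<p<\infty$, $p\ne2$. For each $\beta>0$, the system $\mathcal H_\beta$ is a greedy basis of a subspace of $L^p(\mathbb R^2)$ isomorphic to $\ell_p$. If $\beta\ne\beta'$, it is not equivalent to any rearranged subsequence of $\mathcal H_{\beta'}$.*

Large families of non-equivalent greedy bases of $\ell_p$ were already constructed in [5, 13], and greedy bases of $(\bigoplus_n\ell_r^n)_{\ell_p}$ in [4]. The new point in the corollary is that the slope of a line of scales in the tensor Haar system can be recovered from the corresponding subsystem, however it is rearranged.

## References

[1] F. Albiac and J. L. Ansorena, *On the permutative equivalence of squares of unconditional bases*, arXiv:2002.09010.

[2] M. Bownik and J. T. van Velthoven, *Triebel-Lizorkin spaces and expansive matrices*, arXiv:2605.13097.

[3] A. Córdoba and R. Fefferman, *A geometric proof of the strong maximal theorem*, Ann. of Math. **102** (1975), 95–100.

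[4] S. J. Dilworth, D. Freeman, E. Odell and Th. Schlumprecht, *Greedy bases for Besov spaces*, Constr. Approx. **34** (2011), 281–296.

[5] S. J. Dilworth, M. Hoffmann and D. Kutzarova, *Non-equivalent greedy and almost greedy bases in $\ell_p$*, J. Funct. Spaces Appl. **4** (2006), 25–42.

[6] A. Eskin, D. Fisher and K. Whyte, *Coarse differentiation of quasi-isometries I: Spaces not quasi-isometric to Cayley graphs*, Ann. of Math. **176** (2012), 221–260.

[7] M. Frazier and B. Jawerth, *A discrete transform and decompositions of distribution spaces*, J. Funct. Anal. **93** (1990), 34–170.

[8] G. Garrigós and E. Hernández, *Sharp Jackson and Bernstein inequalities for N-term approximation in sequence spaces with applications*, Indiana Univ. Math. J. **53** (2004), 1739–1762.

[9] L. Grafakos, L. Liu and D. Yang, *Vector-valued singular integrals and maximal functions on spaces of homogeneous type*, Math. Scand. **104** (2009), 296–310.

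[10] M. Hall, Jr., *Distinct representatives of subsets*, Bull. Amer. Math. Soc. **54** (1948), 922–926.

[11] P. F. X. Müller, *Rearrangements of the Haar system that preserve BMO*, Proc. London Math. Soc. **75** (1997), 600–618.

[12] A. Pełczyński, *Projections in certain Banach spaces*, Studia Math. **19** (1960), 209–228.

[13] K. Smela, *Subsequences of the Haar basis consisting of full levels in $H_p$ for $0<p<\infty$*, Proc. Amer. Math. Soc. **135** (2007), 1709–1716.

[14] H. Triebel, *Theory of Function Spaces III*, Birkhäuser, Basel, 2006.

[15] J. T. van Velthoven and F. Voigtlaender, *Discrete Triebel-Lizorkin spaces and expansive matrices*, arXiv:2409.01849.

KEY WORDS AND PHRASES: Non-linear approximation, Triebel–Lizorkin sequence spaces, non-expansive matrices, greedy bases, permutative equivalence.

2020 MATHEMATICS SUBJECT CLASSIFICATION: 41A65, 42B35, 46B15, 46B45.
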